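# AN INDEX CRITERION FOR THE M.I.P. OF NEWTON'S METHOD ON LOCAL GALERKIN SUBSPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The mesh independence principle (M.I.P.) for Newton's method requires a stable discretization of the derivative $A$ at the root. We determine when stability can be reached with Galerkin subspaces that are *local*, meaning that they have the superapproximation property of finite elements. We assume that $A$ is invertible and commutes with the coordinate functions modulo compact operators, as well-posed divergence form systems with bounded coefficients do. The best asymptotic inf-sup constant of local subspaces is then given exactly by a condition in K-homology. For real symmetric problems in dimension at most three there is no obstruction, and every local family can be enlarged to a stable one by a bounded factor in dimension. In contrast, the frictionless tidal equation in a smooth simply connected basin, below the inertial frequency, has no stable local family of complex subspaces of $H^1$. We also give a well-posed real scalar equation in the plane which has no stable local family, real or complex, even after small perturbations of its coefficients.

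Key words: Newton's method, Galerkin discretization, mesh independence, inf-sup condition, Fredholm index, spectral pollution.

AMS (MOS): 65J15, 65N12, 65N30, 19K33

## 1. Introduction

Consider, in a separable infinite dimensional Hilbert space $H$, the equation

$$F(u)=0. \tag{1.1}$$

Let $u^*$ be a simple root. Thus $A:=F'(u^*)$ is invertible, and we put $\beta:=\|A^{-1}\|^{-1}$. Let $h$ run through a sequence tending to $0$. A *family* is a sequence of finite dimensional subspaces $S_h$ whose orthogonal projections $P_h$ tend strongly to $I$. The h-approximations are $F_h:=P_hF|_{S_h}$ and $A_h:=P_hA|_{S_h}$.

The M.I.P. of Allgower, Böhmer, Potra and Rheinboldt [2] (see also [18]) says that Newton's method needs asymptotically the same number of steps for $F_h$ as for $F$. Its main hypothesis is stability:

$$\liminf_{h\to0}\beta(S_h)>0,\qquad \beta(S_h):=\min\{\|A_hv\|:\ v\in S_h,\ \|v\|=1\}. \tag{1.2}$$

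Adam [1] sought to obtain (1.2) from the simplicity of the root alone. His argument uses $\|P_hAP_h-A\|\to0$, which cannot hold because $A$ is not compact. The question behind it remains: *does every well-posed problem have a stable Galerkin discretization of finite element type?*

For unrestricted subspaces of a complex space the answer is classical [8, Ch. II]. Some family is always stable, and all families are stable exactly when $A$ is a compact perturbation of a coercive operator; see also [7]. For finite elements and splines, the results we know concern particular problems or particular spaces. Examples are stable meshes for sign-changing coefficients [3], unstable meshes for the same equations [10], and the necessity of strong ellipticity for certain spline methods on curves [15]. We give a necessary and sufficient condition for the whole class of local families, defined as follows.

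Unless stated otherwise, $H$, $A$ and $S_h$ are complex linear. We assume throughout that there are commuting bounded operators $X_1,\dots,X_d$, the coordinates, such that

$$X_i^*-X_i\quad\text{and}\quad AX_i-X_iA\quad\text{are compact.} \tag{1.3}$$

A family is **local** if

$$\|(I-P_h)X_iP_h\|\to0,\qquad i=1,\dots,d. \tag{1.4}$$

This is the superapproximation property of Nitsche and Schatz [13], without a rate. It extends to polynomials in the $X_i$. Together with (1.3) it gives $\|P_hX_i-X_iP_h\|\to0$.

**REMARK 1.** Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, let $H=H^1(\Omega)^m$ or $H_0^1(\Omega)^m$, and let $X_i$ be multiplication by $x_i$. Suppose that

$$(Au,v)=\int_\Omega\sigma\nabla u\cdot\nabla\bar v+\text{a compact form},\qquad\sigma\in L^\infty .$$

Then (1.3) holds. If $\Omega$ is a polyhedron, Lagrange elements of any fixed degree $p$ on any shape-regular meshes of maximal size $h$ form a local family.

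*Proof.* In the principal part of $(AX_iu,v)-(Au,X_iv)$, every term contains $u$ or $v$ undifferentiated. Hence $AX_i-X_i^*A$ is compact, by Rellich's theorem. The same holds with $I$ in place of $A$, which proves (1.3). For $v\in S_h$, the nodal interpolant satisfies, on each element $T$,

$$\|x_iv-I_h(x_iv)\|_{1,T}\le Ch_T^p|x_iv|_{p+1,T}\le Ch_T^p|v|_{p,T}\le Ch_T|v|_{1,T}.\qquad∎$$

In Section 2 we define a number $c^*(A)\in[0,\beta]$ from $A$ and the coordinates alone. Our main result (Theorems 1 and 2) is that, if $H$ has a local family at all, then

$$\sup_{(S_h)\ \mathrm{local}}\ \liminf_{h\to0}\beta(S_h)=\sup_{(S_h)\ \mathrm{local}}\ \limsup_{h\to0}\beta(S_h)=c^*(A). \tag{1.5}$$

Real symmetric problems with $d\le3$ always have stable real local families under the same proviso (Theorem 3). In general, some local family satisfies the M.I.P., as formulated in Section 3, if and only if $c^*(A)>0$ (Theorem 4). Under regularity assumptions, Section 4 gives the rate of instability for self-adjoint $A$ with $c^*(A)=0$. Section 5 exhibits three well-posed planar equations with $c^*(A)=0$.

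The stable spaces that we construct are local in the sense (1.4). We do not claim that they have bases with supports of size $h$, and the construction is not a practical algorithm. The negative results concern Galerkin's method for the given variational form. They do not exclude other formulations, such as least squares, or convergence for particular smooth solutions.

Several ideas come from elsewhere. The model for the obstruction is the Nielsen–Ninomiya theorem [12] for translation invariant lattice operators. A physical counterpart for one-way surface waves is discussed in [6]. The invariant is a Brown–Douglas–Fillmore class [4], and the link between such classes and quasidiagonality is known [17]. Quasidiagonality was applied to finite sections in [5]. The sequence algebra of Section 2 is Silbermann's [9]. Adding weakly null vectors to a Galerkin space is a standard device in the study of spectral pollution [14].

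## 2. The obstruction for local h-approximations

We say that a sequence $g_n$ *concentrates at* $x\in\mathbb R^d$ if $\|g_n\|=1$, $g_n\rightharpoonup0$ and $(X_i-x_i)g_n\to0$ for all $i$. Put

$$Z:=\{(x,w):\ (Ag_n,g_n)\to w\ \text{ for some } g_n \text{ concentrating at }x\}.$$

The fibre of $Z$ over $x$ is the local numerical range of $A$ at $x$. A diagonal argument shows that $Z$ is compact. With $\mathbb T$ the unit circle and $0<c\le\beta$, define the compact set

$$Y_c:=\{(x,w/|w|):\ (x,w)\in Z,\ |w|\ge c\}\subset\mathbb R^d\times\mathbb T .$$

Let $A=U|A|$ be the polar decomposition. In the Calkin algebra, that is, modulo the ideal $\mathcal K$ of compact operators, the $X_i$ are self-adjoint and commute with $A$. They therefore commute with $A^*$ and with the unitary $U$. Let $\Sigma\subset\mathbb R^d\times\mathbb T$ be the joint spectrum of $(X,U)$ in this algebra, and let

$$\tau(f):=f(X,U),\qquad f\in C(\Sigma),$$

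be the functional calculus. By Weyl's criterion, $(x,z)\in\Sigma$ if and only if $(U-z)g_n\to0$ for some $g_n$ concentrating at $x$.

**LEMMA 1.** *(a) $\Sigma\subset Y_c$ for $0<c\le\beta$.*

*(b) Let $A$ be self-adjoint. Let $B=A-\lambda$, where $\lambda$ is real and lies in the same gap of the spectrum as $0$. If $g_n$ concentrates at $x$ and $\liminf\pm(Bg_n,g_n)\ge0$, then $(x,\pm1)\in\Sigma$. In particular $Y_c=\Sigma$ for $0<c\le\beta$.*

*Proof.* (a) If $(U-z)g_n\to0$, then $(Ag_n,g_n)=z(|A|g_n,g_n)+o(1)$, and $|A|\ge\beta$.

(b) Take the upper sign and put $E^\pm=(I\pm U)/2$. Since $B$ is uniformly negative on the range of $E^-$, we have $\liminf\|E^+g_n\|>0$. The commutators $[E^+,X_i]$ are compact. Hence the normalized vectors $E^+g_n$ concentrate at $x$, and they are fixed by $U$. The other sign is treated in the same way. ∎

We use two results of K-theory. Here $N$ is a compact metric space, $\mathcal D$ is a separable C\*-algebra, and $M(\cdot)$ denotes the multiplier algebra.

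**(K1)** (Kasparov [11].) Take the \*-homomorphisms $C(N)\to M(\mathcal D\otimes\mathcal K)/(\mathcal D\otimes\mathcal K)$ modulo unitary equivalence and addition of those which lift to \*-homomorphisms. They form the group $KK^1(C(N),\mathcal D)$, which is functorial in $N$ and $\mathcal D$. For $\mathcal D=\mathbb C$ this group is $K_1(N)$. Over the reals, with $\mathcal D=\mathbb R$ and $N$ a finite complex, it is $KO_{-1}(N)$.

**(K2)** (Rosenberg and Schochet [16].) There is a natural exact sequence

$$0\to\mathrm{Ext}_{\mathbb Z}(K^*(N),K_*(\mathcal D))\to KK^1(C(N),\mathcal D)\to\mathrm{Hom}(K^*(N),K_{*+1}(\mathcal D))\to0 .$$

For $\mathcal D=\mathbb C$, the map onto Hom is the Fredholm index.

For every compact $N\supset\Sigma$, the map $\tau$ defines a class $[A]_N\in K_1(N)$. This class is zero exactly when there are representations $\rho$ of $C(N)$ on a Hilbert space $H'$ and $\pi$ on $H\oplus H'$ such that

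$$\pi(f)=\tau(f)\oplus\rho(f)\quad\text{modulo compact operators},\qquad f\in C(N). \tag{2.1}$$

Both can be taken unital: add the same point evaluation on the kernels of $\rho(1)$ and $\pi(1)$. If $[A]_N=0$, the class also vanishes on every larger compact set.

**DEFINITION.** A level $c\in(0,\beta]$ is *free* if $[A]_N=0$ for every compact neighbourhood $N$ of $Y_c$. The number $c^*(A)$ is the supremum of the free levels, and $0$ if there are none.

For self-adjoint $A$, Lemma 1 shows that $c^*(A)$ is either $0$ or $\beta$. In low dimensions, freeness can be tested with ordinary Fredholm indices.

**LEMMA 2.** *If $c$ is free, then*

$$\operatorname{ind}\tau(f)=0\quad\text{for every continuous } f:Y_c\to\mathbb C\setminus\{0\}. \tag{2.2}$$

*The converse holds if $d\le2$, or if $A$ is self-adjoint and $d\le3$.*

*Proof.* The function $f$ extends without zeros to a compact neighbourhood $N$. Then $\pi(f)$ and $\rho(f)$ in (2.1) are invertible, which gives (2.2).

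In the two cases of the converse, every neighbourhood of $Y_c$ contains a finite complex $N\supset Y_c$ that embeds in $\mathbb R^3$. (In the second case take $N\subset\mathbb R^d\times\{\pm1\}$.) By Alexander duality, $H^3(N)=0$ and $H^2(N)$ is free. Thus $K^0(N)=H^0(N)\oplus H^2(N)$ is free, and $K^1(N)=H^1(N)$ is represented by scalar functions without zeros. By (K2) and (2.2), $[A]_N=0$. ∎

Now fix a local family. Let $\mathcal B$ be the C\*-algebra of bounded sequences $(G_h)$ of operators on $S_h$ for which $G_hP_h$ and $G_h^*P_h$ converge strongly. Its elements map weakly null sequences $v_h\in S_h$ to weakly null sequences. Let $\mathcal J$ be the closed ideal of sequences for which $G_hP_h$ converges in norm. It contains the null sequences and the compressions of compact operators. Taking the limit gives a \*-homomorphism from $\mathcal B/\mathcal J$ to the Calkin algebra.

By (1.3) and (1.4), the sequences $X_{i,h}:=P_hX_i|_{S_h}$ are self-adjoint modulo $\mathcal J$. They also commute with each other and with $(A_h)$ modulo $\mathcal J$.

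**LEMMA 3.** *Let $(U_h)\in\mathcal B$ be unitary, have limit $U$, and commute with all $(X_{i,h})$ modulo $\mathcal J$. Let $Y$ be a compact set which contains every $(x,z)$ with the following property: along a subsequence, some $v_h\in S_h$ concentrate at $x$ and satisfy $(U_h-z)v_h\to0$. Then $Y\supset\Sigma$, and $[A]_N=0$ for every compact neighbourhood $N$ of $Y$.*

*Proof.* We first note that $(G_h)\in\mathcal B$ lies in $\mathcal J$ if $G_hv_h\to0$ for all weakly null $v_h\in S_h$. Indeed, let $G$ be the strong limit. Whenever $h_n\to0$ and $v_n\rightharpoonup v$, the assumption gives $G_{h_n}P_{h_n}v_n\to Gv$. By weak compactness of the unit ball, $G_hP_h$ is then a Cauchy sequence in norm.

Let $(x,z)$ lie in the joint spectrum of $(X_{i,h})$ and $(U_h)$ in $\mathcal B/\mathcal J$. Then the positive element

$$T_h=\sum_i(X_{i,h}-x_i)^*(X_{i,h}-x_i)+(U_h-z)^*(U_h-z)$$

is not invertible modulo $\mathcal J$. Let $\psi$ be continuous, with $\psi(0)=1$ and $\psi=0$ on $[\varepsilon,\infty)$. Then $(\psi(T_h))\notin\mathcal J$, so $\psi(T_h)v_h\not\to0$ for some weakly null $v_h$. Normalizing along a subsequence gives weakly null unit vectors $y_h$ with $\|T_hy_h\|\le\varepsilon$. A diagonal argument in $\varepsilon$, together with (1.4), shows that $(x,z)\in Y$.

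The functional calculus therefore gives a \*-homomorphism

$$\hat\tau:C(Y)\to\mathcal B/\mathcal J \tag{2.3}$$

whose limit is $\tau$. In particular $\Sigma\subset Y$.

It suffices to prove $[A]_N=0$ for finite complexes $N\supset Y$. Let $\Lambda$ be the compact set consisting of the values of $h$ and of $0$, and let $\mathcal D=C(\Lambda)$. The algebra $M(\mathcal D\otimes\mathcal K)$ consists of the bounded \*-strongly continuous operator functions on $\Lambda$. It contains $\mathcal B$, and $\mathcal J=\mathcal B\cap(\mathcal D\otimes\mathcal K)$. By (K1), $\hat\tau$ defines a class $\xi\in KK^1(C(N),\mathcal D)$. Its value at $0$ is $[A]_N$. Its value at each $h>0$ is zero, because $S_h$ is finite dimensional.

The algebra $\mathcal D$ is the inductive limit of the subalgebras $\mathcal D_t$ of functions that are constant on $\Lambda\cap[0,t]$. Since $K^*(N)$ is finitely generated, (K2) and the five lemma show that $KK^1(C(N),\cdot)$ commutes with this limit. Hence $\xi$ comes from some $\mathcal D_t$. On $\mathcal D_t$, the evaluations at $0$ and at any $h\le t$ coincide. Thus $[A]_N=0$. ∎

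**THEOREM 1.** (Obstruction). *Every local family satisfies $\limsup_{h\to0}\beta(S_h)\le c^*(A)$.*

*Proof.* Let $0<c<\limsup\beta(S_h)$, and pass to a subsequence with $\beta(S_h)\ge c$. Strong convergence gives $\|Av\|\ge c\|v\|$, so $c\le\beta$.

Since $A_h^*A_h\ge c^2$, the unitary operators $U_h=A_h(A_h^*A_h)^{-1/2}$ form an element of $\mathcal B$ with limit $U$. This element commutes with the $(X_{i,h})$ modulo $\mathcal J$. If $v_h$ concentrates at $x$ and $(U_h-z)v_h\to0$, then

$$(Av_h,v_h)=z(|A_h|v_h,v_h)+o(1),\qquad(|A_h|v_h,v_h)\ge c .$$

Hence $(x,z)\in Y_c$. By Lemma 3, $c$ is free. ∎

**REMARK 2.** The examples of Section 5 use only that $\operatorname{ind}\tau(f)=0$ when $f$ has no zeros on $Y$. This follows from (2.3) without K-theory.

Let $(G_h)$ represent $\hat\tau(f)$, with limit $G$. It is invertible modulo $\mathcal J$. Passing to adjoints if necessary, assume $\operatorname{ind}G\le0$. After adding a finite rank operator, assume that $G$ is injective. Suppose that $G_hv_h\to0$ for unit vectors $v_h$ along a subsequence. Then $v_h\rightharpoonup0$, and invertibility modulo $\mathcal J$ gives $v_h\to0$, a contradiction. So the $G_h$ are uniformly bounded below for small $h$. They are square matrices, so their adjoints obey the same bound, and therefore so does $G^*$. Thus $G$ is invertible.

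## 3. M.I.P. for enlarged subspaces

We now show that there is no other obstruction.

**THEOREM 2.** (Construction). *Let $(S_h)$ be a local family and let $0<b<c^*(A)$. There is a local family $(V_h)$ such that, for small $h$,*

$$S_h\subset V_h,\qquad\dim V_h\le C\dim S_h,\qquad\beta(V_h)\ge b .$$

*The constant $C$ depends only on $d$ and on $\|A\|/(c^*(A)-b)$.*

*Proof.* Take a free level $c\ge(b+c^*(A))/2$. Divide $\mathbb T$ into $m$ arcs $\Theta_l$ of diameter at most $\eta$, where $\eta=(c-b)/(2\|A\|)$. Fix a small $\delta>0$. For all small $h$ we construct $V\supset S_h$ with

$$\dim V\le(2^{d+1}m+1)\dim S_h,\quad \beta(V)\ge c-\|A\|\eta-O(\delta),\quad\|(I-P_V)X_iP_V\|=O(\delta). \tag{3.1}$$

The constants in $O(\delta)$ depend only on $\|A\|$ and the $\|X_i\|$. The theorem follows by letting $\delta\to0$ slowly with $h$.

*Step 1: an extended problem.* Let $N$ be the closed $\delta$-neighbourhood of $Y_c$. Take unital $\rho,\pi$ as in (2.1), and extend them to bounded Borel functions. Using a finite $\delta$-net in $Y_c$, choose a Borel map $(x,z)\mapsto(x',w')$ from $N$ to $Z$ which has finitely many values and satisfies

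$$|w'|\ge c,\qquad|x'-x|\le2\delta,\qquad\big|\,w'/|w'|-z\,\big|\le2\delta .$$

On $\tilde H=H\oplus H'$ put

$$\tilde X_i=X_i\oplus\rho(x_i'),\qquad\tilde A=A\oplus\rho(w'),\qquad\tilde U=U\oplus\rho(w'/|w'|).$$

Then $\|\tilde A\|=\|A\|$, and there are compact operators $K_0,\dots,K_d$ such that

$$(\tilde Av,\tilde Uv)\ge c\|v\|^2,\qquad\|\tilde U-\pi(z)-K_0\|\le2\delta,\qquad\|\tilde X_i-\pi(x_i)-K_i\|\le2\delta . \tag{3.2}$$

We regard $S_h$ as a subspace of $\tilde H$, and $P_h$ as the projection of $\tilde H$ onto it.

*Step 2: a stable subspace of $\tilde H$.* Divide $\mathbb R^d$ into half-open cubes $q_k$ of side $\delta$, and keep those which meet the projection of $N$. The projections $Q_{kl}=\pi(1_{q_k\times\Theta_l})$ are mutually orthogonal and sum to $I$. Let $n$ be their number and put $\varepsilon=\delta/n$.

Choose continuous functions $0\le\varphi_k\le1$ of $x$, with $\varphi_k=1$ on $q_k$ and $\sum_k\varphi_k\le2^d$. By (2.1) and the Weierstrass theorem, there are polynomials $p_k$ and compact operators $K'_k$ with

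$$\|\pi(\varphi_k)-p_k(X)\oplus\rho(p_k)-K_k'\|\le\varepsilon . \tag{3.3}$$

Choose a finite dimensional space $L=L_0\oplus L'\subset H\oplus H'$ such that $\|(I-P_L)K\|\le\varepsilon$ for each $K$ among the $K_i$ and $K_k'$. None of these choices depends on $h$.

Let $B_k=P_h\pi(\varphi_k)|_{S_h}$, so that $0\le B_k\le I$. Let $S_h^k$ be its spectral subspace for $[1/2,1]$. Then

$$\sum_k\dim S_h^k\le2\sum_k\operatorname{tr}B_k\le2^{d+1}\dim S_h .$$

Define

$$\tilde V:=\bigoplus_{k,l}Q_{kl}(L+S_h^k).$$

Its dimension is at most $n\dim L+2^{d+1}m\dim S_h$, which obeys the bound in (3.1) for small $h$.

The space $\tilde V$ contains $L$ and is invariant under every $Q_{kl}$. The operators $\pi(x_i)$ and $\pi(z)$ lie within $\delta$ and $\eta$, respectively, of linear combinations of the $Q_{kl}$. Hence (3.2) gives, for $v\in\tilde V$,

$$\operatorname{dist}(\tilde X_iv,\tilde V)\le4\delta\|v\|,\qquad\operatorname{dist}(\tilde Uv,\tilde V)\le(\eta+3\delta)\|v\|. \tag{3.4}$$

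Testing $\tilde Av$ with $P_{\tilde V}\tilde Uv$, we obtain

$$\|P_{\tilde V}\tilde Av\|\ge\big(c-\|A\|(\eta+3\delta)\big)\|v\|,\qquad v\in\tilde V. \tag{3.5}$$

*Step 3: $\tilde V$ almost contains $S_h$.* Let $v\in S_h$ have norm one. For each $k$ write $v=v_k+(I-B_k)y_k$, with $v_k\in S_h^k$, $y_k\in S_h$ and $\|y_k\|\le2$. Since $Q_{kl}\pi(\varphi_k)=Q_{kl}$,

$$Q_{kl}(v-v_k)=Q_{kl}(I-P_h)\pi(\varphi_k)y_k .$$

By (3.3), $\pi(\varphi_k)y_k$ lies within $4\varepsilon$ of $p_k(X)y_k+\ell_0+\ell'$. Here $\ell_0\in L_0$ and $\ell'\in L'$ are bounded independently of $v$ and $h$. As $h\to0$, both $(I-P_h)p_k(X)y_k$ and $(I-P_h)\ell_0$ tend to $0$ uniformly in $v$. Also $(I-P_h)\ell'=\ell'\in L$. Hence $\operatorname{dist}(Q_{kl}v,\tilde V)\le5\varepsilon$ for small $h$. Summing over $k$ and $l$,

$$\operatorname{dist}(v,\tilde V)\le5\delta\|v\|,\qquad v\in S_h. \tag{3.6}$$

*Step 4: return to $H$.* Fix such an $h$. Since $(x',w')$ has finitely many values, there are orthonormal joint eigenvectors $e_1,\dots,e_s$ of $\rho(x')$ and $\rho(w')$ with

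$$\tilde V\subset H\oplus\operatorname{span}(e_j).$$

Their eigenvalues $(x^j,w^j)$ lie in $Z$. For each $j$, take a sequence that concentrates at $x^j$ and along which $(Ag,g)\to w^j$. Choose $g_1,\dots,g_s$ successively, each far out in its sequence, and define

$$\iota\Big(v\oplus\sum t_je_j\Big):=v+\sum t_jg_j .$$

The sequences are weakly null and $\tilde V$ is finite dimensional. We can therefore arrange that $\|\iota\|\le2$, that $\|X_i\iota-\iota\tilde X_i\|\le\delta$, and that

$$|(\iota v,\iota y)-(v,y)|+|(A\iota v,\iota y)-(\tilde Av,y)|\le\delta\|v\|\|y\|,\qquad v,y\in\tilde V .$$

By (3.4) and (3.5), the space $V^0=\iota\tilde V$ satisfies (3.1). Since $\iota$ is the identity on $S_h$, (3.6) gives $\operatorname{dist}(v,V^0)\le10\delta\|v\|$ for $v\in S_h$.

Finally, $V^0=P_{V^0}S_h\oplus(V^0\cap S_h^\perp)$. Put $V:=S_h\oplus(V^0\cap S_h^\perp)$. This space has the same dimension as $V^0$, and $\|P_V-P_{V^0}\|\le10\delta$. Thus $V$ contains $S_h$ and satisfies (3.1). ∎

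**THEOREM 3.** (Real symmetric problems). *Let $H$ be real, let $A$ be symmetric and invertible, and let (1.3) hold with $d\le3$. Every local family $(S_h)$ is contained in a local family of real subspaces $V_h$ with*

$$\dim V_h\le(2^{d+2}+1)\dim S_h,\qquad\beta(V_h)\to\beta .$$

*Proof.* Define $\Sigma$ by complexification. Choose a finite complex $N\subset\mathbb R^d\times\{\pm1\}$ which contains $\Sigma$ and lies within distance $\delta$ of it. On real functions, $\tau$ takes values in the real Calkin algebra, so it defines a class in $KO_{-1}(N)$.

In the Atiyah–Hirzebruch spectral sequence, this group is built from the groups $H_j(N;KO_{-1-j}(\mathrm{pt}))$, $0\le j\le3$. The coefficient groups vanish for $j=0,1,2$. Also $H_3(N;\mathbb Z)=0$, because $N$ embeds in $\mathbb R^3$. Hence $KO_{-1}(N)=0$, and (2.1) holds with real representations.

Let $(x,\pm1)\in\Sigma$. Taking real or imaginary parts gives a real sequence that concentrates at $x$ and satisfies $Ug_n=\pm g_n$. Along it, $\pm(Ag_n,g_n)\ge\beta$. The proof of Theorem 2 now works over $\mathbb R$, with $c=\beta$, with the two sets $\Theta_l=\{1\},\{-1\}$, and with $\eta=0$. It gives $\liminf\beta(V_h)\ge\beta$. The bound $\limsup\beta(V_h)\le\beta$ holds for every family. ∎

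We return to (1.1). Call $F$ *admissible* if it has a Lipschitz continuous derivative, in the real sense, near a simple root $u^*$, and $F'(u^*)-A$ is compact. Let $u^j$ be the Newton iterates of $F$ from $u^0$, and let $\xi_h^j$ be those of $F_h$ from $P_hu^0$.

We say that *the M.I.P. holds* on a family if the following is true for every admissible $F$ and every $u^0$ near $u^*$:

- for small $h$, the $\xi_h^j$ are defined and converge to a root $\xi_h^*$ of $F_h$;
- $\sup_j\|\xi_h^j-u^j\|\to0$ as $h\to0$;
- for each $\varepsilon>0$ and all $h<h(\varepsilon,u^0)$,

$$\big|\min\{j:\|u^j-u^*\|<\varepsilon\}-\min\{j:\|\xi_h^j-\xi_h^*\|<\varepsilon\}\big|\le1 . \tag{3.7}$$

**THEOREM 4.** (M.I.P. for local subspaces). *Suppose that $H$ has a local family $(S_h)$. The M.I.P. holds on some local family if and only if $c^*(A)>0$. It holds on the families $(V_h)$ of Theorems 2 and 3, with $\|\xi_h^*-u^*\|\le C\operatorname{dist}(u^*,S_h)$.*

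*Proof.* By Theorems 1–3, it suffices to recall why the M.I.P. is equivalent to stability. If the M.I.P. holds, apply it to $F(u)=A(u-u^*)$. Then $\xi_h^1=A_h^{-1}P_hAu^*$ converges for every $u^*$, and the Banach–Steinhaus theorem gives (1.2).

The converse follows the argument of [2]. Stability survives compact perturbations that preserve invertibility. Hence $F_h'(\xi)^{-1}$ is uniformly bounded for small $h$ and for $\xi$ in a fixed ball around $u^*$. Kantorovich's theorem at $P_hu^*$ gives a root with $\|\xi_h^*-u^*\|\le C\|u^*-P_hu^*\|$.

In a smaller fixed ball, both Newton iterations at least halve their errors at each step. For fixed $j$, stability and induction give $\xi_h^j\to u^j$. The geometric decay makes this convergence uniform in $j$. Let $j_0$ be the first minimum in (3.7). Then $\|u^{j_0}-u^*\|<\varepsilon$, while $\|u^j-u^*\|\ge2\varepsilon$ for $j\le j_0-2$. So, for small $h$, the second minimum is $j_0$ or $j_0-1$. ∎

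## 4. Spurious eigenvalues of the matrix representations

Let $A$ be self-adjoint. By [1, Theorem 2], the eigenvalues of $A_h$ are those of the Galerkin matrix preconditioned by the Cholesky factors of the Gram matrix. When $c^*(A)=0$, we can say how densely they fill the gap of $A$ around $0$.

As in [1], let $W$ be a Banach space continuously embedded in $H$, with norm $|||\cdot|||$. Assume that, for some $\alpha>0$,

$$\|(I-P_h)w\|\le C_0h^\alpha|||w|||\quad(w\in W),\qquad\|(I-P_h)X_iP_h\|\le C_0h^\alpha . \tag{4.1}$$

**THEOREM 5.** *Let $A$ be self-adjoint with $c^*(A)=0$, and let the family satisfy (4.1). Let $\Delta\ni0$ be a compact interval disjoint from the spectrum of $A$. Suppose that $X_i^*-X_i$ and $[A,X_i]$ map $H$ boundedly into $W$, and that $(A-\lambda)^{-1}$ is bounded on $W$ for each $\lambda\in\Delta$. Then, for small $h$,*

$$\operatorname{dist}(\lambda,\operatorname{spec}A_h)\le Ch^\alpha\qquad\text{for all }\lambda\in\Delta .$$

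*In particular $\beta(S_h)\le Ch^\alpha$. If $\Delta$ has positive length, it contains at least $\mathrm{const}\cdot h^{-\alpha}$ eigenvalues of $A_h$.*

*Proof.* Suppose not. Then, along a subsequence, there are $\lambda_h\to\lambda$ in $\Delta$ whose distances $d_h$ from $\operatorname{spec}A_h$ satisfy $d_h/h^\alpha\to\infty$. Put

$$B=A-\lambda,\qquad B_h=A_h-\lambda_h,\qquad U_h=\operatorname{sign}B_h .$$

We verify the hypotheses of Lemma 3.

Let $\mu$ be the norm of $B^{-1}$ on $W$. Choose $r>0$ such that $r\mu\le1/4$ and $[-2r,2r]$ misses $\operatorname{spec}B$. Let $E_h^0$, $E_h^+$ and $E_h^-$ be the spectral projections of $B_h$ for $[-r,r]$, $(0,\infty)$ and $(-\infty,0)$.

For continuous $\psi$ we have $\psi(B_h)P_h\to\psi(B)$ strongly. Take $\psi=1$ on $[-r,r]$ and $\psi=0$ on $\operatorname{spec}B$. This shows that $E_h^0P_h\to0$ strongly. Next take $\psi=\operatorname{sign}$ outside $(-r,r)$. This shows that $U_hP_h\to\operatorname{sign}B=U$ strongly. Thus $(E_h^0)$, $(E_h^\pm)$ and $(U_h)$ belong to $\mathcal B$.

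Let $\nu_h$ be the norm of $E_h^0P_h:W\to H$. For $w\in W$ and $y=B^{-1}w$,

$$E_h^0P_hw=(B_h+\lambda_h-\lambda)E_h^0P_hy+E_h^0P_hB(I-P_h)y .$$

Hence $\nu_h\le(r+o(1))\mu\nu_h+Ch^\alpha$, and so $\nu_h\le Ch^\alpha$.

Fix $i$ and put $C_h=[B_h,X_{i,h}]$. By (4.1) and the hypothesis on $X_i^*-X_i$, we have $\|[P_h,X_i]\|\le Ch^\alpha$. Therefore $C_h=P_h[A,X_i]P_h+O(h^\alpha)$. It follows that $(C_h)\in\mathcal J$ and $\|E_h^0C_h\|\le Ch^\alpha$. In an eigenbasis of $B_h$ one checks that

$$E_h^-X_{i,h}E_h^+=-\int_0^\infty E_h^-e^{-t|B_h|}\,C_h\,e^{-t|B_h|}E_h^+\,dt .$$

Multiply this identity on the left by $E_h^0$. The result has norm at most $Ch^\alpha/d_h$, which tends to $0$. Multiply it instead by $I-E_h^0$. The integrand is then a continuous $\mathcal J$-valued function of $t$ with norm at most $Ce^{-rt}$, so the integral lies in $\mathcal J$. Hence $(E_h^-X_{i,h}E_h^+)\in\mathcal J$. Together with the adjoint relation, this shows that $(U_h)$ commutes with $(X_{i,h})$ modulo $\mathcal J$.

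Finally, let $v_h$ concentrate at $x$, with $(U_h\mp1)v_h\to0$. Then $\liminf\pm(Bv_h,v_h)\ge0$, so $(x,\pm1)\in\Sigma$ by Lemma 1(b). Lemma 3 with $Y=\Sigma$ now shows that every level is free. This contradicts $c^*(A)=0$. ∎

## 5. Examples on $H^1$ and $H_0^1$

Here $d=2$, and $M_\chi$ denotes multiplication by a smooth function $\chi$. Approximation by polynomials in $C^1$ shows that $M_\chi$ represents $\tau(\chi)$. It also shows that $(M_\chi-\chi(x))g_n\to0$ when $g_n$ concentrates at $x$.

**Tides in a rotating basin.** Let $\Omega$ be bounded, smooth and simply connected, with positively oriented boundary $\Gamma$. On $H=H^1(\Omega)$ consider

$$(Au,v)=\int_\Omega(\nabla u\cdot\nabla\bar v+\kappa u\bar v)+i\gamma\int_\Gamma\partial_su\,\bar v\,ds . \tag{5.1}$$

This is the weak form of $-\Delta u+\kappa u=g$ with the boundary condition $\partial_\nu u+i\gamma\,\partial_su=0$. It governs the surface elevation of shallow water of constant depth, at frequency $\omega$ and with Coriolis parameter $\omega_0$. In suitable units,

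$$\gamma=\omega_0/\omega,\qquad\kappa=\omega_0^2-\omega^2 . \tag{5.2}$$

Let $\Phi$ map $\Omega$ conformally onto the unit disc, and let $\ell(u)$ be the mean of $u\circ\Phi^{-1}$ over the unit circle. We use the inner product $\int\nabla u\cdot\nabla\bar v+\ell(u)\overline{\ell(v)}$.

Standard elements satisfy (4.1) with $W=H^2(\Omega)$ and $\alpha=1$. For instance, take Lagrange elements of fixed degree on shape-regular triangulations covering $\Omega$, and restrict them to $\Omega$. If each $T\cap\Omega$ contains a disc of radius comparable with $h_T$, the estimate of Remark 1 applies.

**THEOREM 6.** *(a) If $\operatorname{Re}\gamma>1$ and $A$ is invertible, then $c^*(A)\le|\operatorname{Im}\gamma|/|\gamma|$. In particular, for real $\gamma>1$, no local family is stable or satisfies the M.I.P.*

*Now let the family satisfy (4.1) with $W=H^2(\Omega)$ and $\alpha=1$.*

*(b) If $\gamma>1$ and $\kappa$ are real and $A$ is invertible, then $\beta(S_h)\le Ch$.*

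*(c) Assume (5.2), and let $0<\omega_1<\omega_2<\omega_0$. The continuous problem has finitely many eigenfrequencies in $[\omega_1,\omega_2]$. For small $h$, the Galerkin problem has at least $\mathrm{const}/h$ of them there, counted with multiplicity.*

*Proof.* The space $H$ is the orthogonal sum of $H_0^1(\Omega)$, the constants, and two spaces $\mathcal H^+$ and $\mathcal H^-$. These have the orthonormal bases $e_n=\Phi^n/\sqrt{2\pi n}$ and $\bar e_n$, $n\ge1$. Let $\Pi^\pm$ be the projections onto them. Expanding the boundary term in Fourier series gives

$$A=I+\gamma J+K,\qquad J=\Pi^--\Pi^+, \tag{5.3}$$

where $K$ represents the compact form $\kappa\int u\bar v-\ell(u)\overline{\ell(v)}$.

(a) If $(x,w)\in Z$, then $w=1+\gamma t$ with $-1\le t\le1$. Moreover $t=0$ unless $x\in\Gamma$, because $JM_\chi=0$ when $\chi$ vanishes on $\Gamma$. Put $t_0=-\operatorname{Re}\gamma/|\gamma|^2\in(-1,0)$. Then

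$$|1+\gamma t_0|=|\operatorname{Im}\gamma|/|\gamma|,\qquad\operatorname{Re}(w\bar\gamma)=|\gamma|^2(t-t_0).$$

Let $|\operatorname{Im}\gamma|/|\gamma|<c\le\beta$. Then $Y_c$ is the disjoint union of two compact sets $Y'$ and $Y''$, on which $\operatorname{Re}(z\bar\gamma)$ is negative and positive, respectively. On $Y'$ we have $t<t_0<0$, hence $x\in\Gamma$ and $|\Phi(x)|=1$.

Put $f=\Phi(x)$ on $Y'$ and $f=1$ on $Y''$. This function is continuous and has no zeros. By (5.3), $\Pi^+$ represents $\tau(1_{Y'})$. So $\tau(f)$ is represented by $M_\Phi\Pi^++I-\Pi^+$. Since

$$M_\Phi e_n=\sqrt{(n+1)/n}\;e_{n+1},$$

this operator has index $-1$. By Lemma 2, $c$ is not free.

(b) We check the hypotheses of Theorem 5. Consider a functional $v\mapsto\int_\Omega p\bar v+\int_\Gamma q\bar v$, with $p\in L^2(\Omega)$ and $q\in H^{1/2}(\Gamma)$. Its Riesz representative lies in $H^2$, by regularity for the Neumann problem. After integration by parts, the functionals represented by $(X_i^*-X_i)u$, $(AX_i-X_i^*A)u$ and $Ku$ all have this form, with bounds by $\|u\|$. Hence these three operators, and also $[A,X_i]$, map $H$ boundedly into $W$.

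The projections $\Pi^\pm$ are bounded on $H^2$. By (5.3), so is

$$(A-\lambda)^{-1}=\big((1-\lambda)I+\gamma J\big)^{-1}\big(I-K(A-\lambda)^{-1}\big)$$

for each $\lambda\notin\operatorname{spec}A$.

(c) By (5.3), $A(\omega)$ is a holomorphic Fredholm family on $\mathbb C\setminus\{0,\pm\omega_0\}$. It is coercive for imaginary $\omega$, so its eigenfrequencies are isolated in this set.

Choose $\omega_*\in(\omega_1,\omega_2)$ with $A=A(\omega_*)$ invertible. For $j=1,2$,

$$(\omega_j/\omega_*)A(\omega_j)=A-\lambda_j+K_j,\qquad\lambda_j=1-\omega_j/\omega_*,$$

where $K_j$ is compact and self-adjoint, and $\lambda_2<0<\lambda_1$. Take $\Delta=[-t,t]$ disjoint from $\operatorname{spec}A$, with $0<2t<\min|\lambda_j|$. Write each $K_j$ as a self-adjoint operator of norm at most $t$ plus one of finite rank at most $s$.

By the min-max principle, $A_h(\omega_1)$ has at least $\#\{\text{eigenvalues of }A_h\le t\}-s$ negative eigenvalues. Likewise $A_h(\omega_2)$ has at most $\#\{\text{eigenvalues of }A_h<-t\}+s$ nonpositive ones. By Theorem 5, these two numbers differ by at least $\mathrm{const}/h$. That many of the ordered eigenvalues of $A_h(\omega)$ must pass through zero between $\omega_1$ and $\omega_2$. ∎

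**REMARK 3.** On quasi-uniform meshes, $P_hJP_h$ has rank $O(1/h)$. So $A_h$ has only $O(1/h)$ eigenvalues in $\Delta$, and the spacing $O(h)$ given by Theorem 5 cannot be improved. Bottom friction $r>0$ gives $\gamma=\omega_0/(\omega+ir)$. If $\omega\in(0,\omega_0)$ is not an eigenfrequency, then $\beta$ stays bounded below as $r\to0$. By (a), however, every local family has $\limsup\beta(S_h)\le r/\omega$ for small $r$.

**Interface problems.** Let $\Omega$ be a bounded Lipschitz domain, and let $H=H_0^1(\Omega)$ with the Dirichlet inner product. Let $D$ be a union of unit discs whose closures are disjoint and lie in $\Omega$. For each disc, let $\zeta$ be the complex coordinate with origin at its centre. With $R$ the rotation by a right angle, put

$$(Au,v)=\int_\Omega(\sigma\nabla u\cdot\nabla\bar v+qu\bar v),\qquad\sigma=I\ \text{ outside }D,\qquad\sigma=\varepsilon_1I-i\varepsilon_2R\ \text{ in }D .$$

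**THEOREM 7.** *(a) Let $D$ be one disc and let $q\in L^\infty$ be real. Let $\varepsilon_1<0$ and $\varepsilon_2$ be real constants with $|\varepsilon_2|>|1+\varepsilon_1|$. Then $A$ is a self-adjoint Fredholm operator, and $c^*(A)=0$ whenever $A$ is invertible.*

*(b) Let $D$ consist of two discs, and let*

$$\sigma=\big(-1+\tfrac12\operatorname{Re}\zeta\big)I\pm\tfrac12(\operatorname{Im}\zeta)R$$

*in the first and the second disc, respectively. There is a real $q\in C_c^\infty(\Omega\setminus\bar D)$ for which $A$ is invertible. For this real problem no local family, real or complex, is stable. The same holds after any sufficiently small perturbation of $\sigma$ and $q$ in $L^\infty$.*

*Proof.* The space $H$ is the orthogonal sum of $H_0^1(\Omega\setminus\bar D)$, $H_0^1(D)$ and the piecewise harmonic functions. We identify the last space with $H^{1/2}(\partial D)$. A trace with Fourier coefficients $u_n$ on one circle has interior Dirichlet energy $2\pi\sum|n||u_n|^2$. The exterior energy differs from the interior one by a compact form.

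Split the traces on each circle into positive and negative frequencies. Modulo compact operators, this decomposition of $H$ is orthogonal and every $M_\chi$ is block diagonal. The form $-i\int_DR\nabla u\cdot\nabla\bar v$ equals $i\int_{\partial D}\partial_su\,\bar v$, which was computed in (5.3). Thus, modulo compact operators, $A$ has the following blocks:

- $I$ on $H_0^1(\Omega\setminus\bar D)$;
- $M_{\varepsilon_1}$ on $H_0^1(D)$;
- Toeplitz operators with symbols $b_\pm=\frac12(1+\varepsilon_1\mp\varepsilon_2)$ on the positive and negative frequencies of each circle.

The index of a Toeplitz block is minus the winding number of its symbol on positive frequencies, and plus the winding number on negative frequencies.

(a) Here $b_+b_-<0$. The positive part of $A$ therefore consists of $H_0^1(\Omega\setminus\bar D)$ and exactly one frequency block. Put $f=\zeta$ for $z=1$ and $f=1$ for $z=-1$. The operator $M_\zeta$ is invertible on $H_0^1(\Omega\setminus\bar D)$, and has index $\pm1$ on the frequency block. So $\tau(f)$ is invertible in the Calkin algebra and has index $\pm1$. In particular $f$ has no zeros on $\Sigma=Y_c$. By Lemma 2, no level is free.

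(b) On the first circle, $b_+=\bar\zeta/4$ and $b_-=\zeta/4$, which gives the total index $2$. On the second circle the symbols are exchanged, which gives $-2$. Thus $A$ is Fredholm of index $0$.

Choose a real $q\in C_c^\infty(\Omega\setminus\bar D)$ which minimizes $\dim\ker A$. Suppose that this dimension is positive, and take real nonzero $u\in\ker A$ and $v\in\ker A^*$. If $\int\psi uv\neq0$ for some real $\psi\in C_c^\infty(\Omega\setminus\bar D)$, then replacing $q$ by $q+t\psi$ lowers the dimension for small $t\ne0$. Hence $uv=0$ in the connected set $\Omega\setminus\bar D$. By unique continuation for $-\Delta+q$, one of $u,v$ vanishes there. That function belongs to $H_0^1(D)$, where the form is negative definite, so it is zero. This contradiction shows that $A$ is invertible.

Let $0\le\varphi\le1$ be smooth, equal to $1$ near the first closed disc and to $0$ near the second. Put

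$$f(x,z)=\varphi(x)z+1-\varphi(x).$$

Where $0<\varphi(x)<1$, the points of $Z$ have $w=1$. Thus $f$ has no zeros on any $Y_c$. Each block of $U$ has the same index as the corresponding block of $A$. The element $\tau(f)$ agrees with $U$ on the blocks of the first disc, and with $I$ on the others. Hence $\operatorname{ind}\tau(f)=2$ and $c^*(A)=0$.

After a small perturbation, $A$ is still invertible, and $w$ stays close to $1$ where $0<\varphi<1$. So $f$ still has no zeros on any $Y_c$. Also $\tau(f)$ changes little in norm, so its index remains $2$.

Finally, a real local family complexifies to a local family with the same constants $\beta(S_h)$. Theorem 1 therefore applies to real and complex families alike. ∎

**REMARK 4.** Theorem 7(a) describes the electrostatic potential around a lossless magnetized plasma in the range where surface waves run in one direction only. This problem and the frictionless tidal problem are Hermitian, hence symmetric when $H$ is regarded as a real space. By Theorem 3, every local family for them can be enlarged to a stable local family of *real linear* subspaces. By Theorem 1, those subspaces cannot be complex linear, as the usual finite element spaces are. For the problem of Theorem 7(b), which lies in the real setting of [1], even this possibility is excluded.

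## REFERENCES

[1] D. ADAM, "M.I.P. of Newton's method for Galerkin type discretizations", Preprint Series in Mathematics, INCREST, no. 34/1988.

[2] E.L. ALLGOWER, K. BÖHMER, F.A. POTRA, W.C. RHEINBOLDT, "A mesh-independence principle for operator equations and their discretizations", SIAM J. Numer. Anal. 23 (1986), 160–169.

[3] A.-S. BONNET-BEN DHIA, C. CARVALHO, P. CIARLET JR., "Mesh requirements for the finite element approximation of problems with sign-changing coefficients", Numer. Math. 138 (2018), 801–838.

[4] L.G. BROWN, R.G. DOUGLAS, P.A. FILLMORE, "Extensions of C\*-algebras and K-homology", Ann. of Math. 105 (1977), 265–324.

[5] N.P. BROWN, "Quasi-diagonality and the finite section method", Math. Comp. 76 (2007), 339–360.

[6] S. BUDDHIRAJU et al., "Absence of unidirectionally propagating surface plasmon-polaritons at nonreciprocal metal-dielectric interfaces", Nature Commun. 11 (2020), 674.

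[7] S.N. CHANDLER-WILDE, E.A. SPENCE, "Coercivity, essential norms, and the Galerkin method for second-kind integral equations on polyhedral and Lipschitz domains", Numer. Math. 150 (2022), 299–371.

[8] I.C. GOHBERG, I.A. FEL'DMAN, Convolution equations and projection methods for their solution, Amer. Math. Soc., 1974.

[9] R. HAGEN, S. ROCH, B. SILBERMANN, C\*-algebras and numerical analysis, Marcel Dekker, 2001.

[10] M. HALLA, F. OBERENDER, "On the instabilities of naive FEM discretizations for PDEs with sign-changing coefficients", CRC 1173 Preprint 2025/36, Karlsruhe.

[11] G.G. KASPAROV, "The operator K-functor and extensions of C\*-algebras", Math. USSR Izv. 16 (1981), 513–572.

[12] H.B. NIELSEN, M. NINOMIYA, "Absence of neutrinos on a lattice, I", Nuclear Phys. B 185 (1981), 20–40.

[13] J.A. NITSCHE, A.H. SCHATZ, "Interior estimates for Ritz–Galerkin methods", Math. Comp. 28 (1974), 937–958.

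[14] A. POKRZYWA, "Method of orthogonal projections and approximation of the spectrum of a bounded operator", Studia Math. 65 (1979), 21–29.

[15] S. PRÖSSDORF, B. SILBERMANN, Numerical analysis for integral and related operator equations, Birkhäuser, 1991.

[16] J. ROSENBERG, C. SCHOCHET, "The Künneth theorem and the universal coefficient theorem for Kasparov's generalized K-functor", Duke Math. J. 55 (1987), 431–474.

[17] N. SALINAS, "Relative quasidiagonality and KK-theory", Houston J. Math. 18 (1992), 97–116.

[18] M. WEISER, A. SCHIELA, P. DEUFLHARD, "Asymptotic mesh independence of Newton's method revisited", SIAM J. Numer. Anal. 42 (2005), 1830–1845.
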